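# Maximum Independent Set of Reservations in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Independent Set of Rectangles problem (MISR) models advance reservations in a line network: each request occupies a subpath of the line during an interval of time. Chalermsook and Chuzhoy gave an $O(\log\log n)$-approximation for it. We determine how much of this guarantee survives when the line is replaced by a tree, so that each of the $n$ requests occupies a subtree and simultaneous requests must be vertex-disjoint.

For maximizing the number of accepted requests, the best polynomial-time approximation factor is $\Theta(\log n/\log\log n)$, assuming the Exponential Time Hypothesis. We prove both the lower bound and the matching upper bound.

We also consider requests that occupy paths and carry profits, a problem studied by Lewin-Eytan, Naor and Orda. We show that it is NP-hard to approximate within any constant. Unless NP has quasi-polynomial time algorithms, it has no $(\log n)^{1-\epsilon}$-approximation for any $\epsilon>0$, so the known logarithmic factor is nearly optimal. The lower bounds hold on trees of maximum degree three, and also when requests must only be edge-disjoint.

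## 1 Introduction

An instance of Maximum Independent Set in Trees over time (MIST) consists of a tree $T$ and $n$ requests. A request $R$ specifies a non-empty subtree $S_R$ of $T$ and a closed time interval $I_R$. Two requests *conflict* iff their subtrees share a vertex and their intervals intersect. We look for a largest *independent* set of requests, that is, one without conflicts. In the weighted version, requests have profits and the total profit is maximized.

When $T$ is a path, requests are axis-parallel rectangles and the problem is MISR. For both problems, divide and conquer gives an $O(\log n)$-approximation, even with profits. The requests through a centroid of $T$ form an interval scheduling instance, and the others are handled recursively.

Chalermsook and Chuzhoy [4] broke this barrier for MISR with an $O(\log\log n)$-approximation, and named advance reservations on a line as an application. Constant factors are now known [9]. We ask whether the barrier can also be broken on trees, and show that it can be lowered by a factor of $\Theta(\log\log n)$ and, under the Exponential Time Hypothesis, no further.

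**Related Work.** Lewin-Eytan, Naor and Orda [8] studied advance reservations on lines and trees. Their requests are paths with profits, which conflict by sharing an edge, and their approximation factor for trees is logarithmic. Adamy et al. [1] gave a constant-factor approximation for stars with general bandwidths, and proved APX-hardness. We are not aware of an earlier super-constant lower bound for trees in either conflict model. For MISR, Berman et al. [3] obtained factor $\lceil\log_b n\rceil$ in time $n^{O(b)}$. Our algorithm uses the same $b$-way recursion, with a faster procedure for each level.

Several combinatorial constructions exhibit logarithmic gaps. Pach and Tardos [11] gave one for rectangles whose conflicts are witnessed by points. Tomon [13] constructed triangle-free intersection graphs of boxes in $\mathbb R^3$ with independence ratio $O(\log\log n/\log n)$. Both use layers that become finer in one direction as they become coarser in another, and we borrow this layout. The counting in Claim 3.1 is modeled on that of [11], and the spines of Section 5 play the role of the order comparisons in [13].

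**Our Results and Techniques.** The Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [7]. Our main result is the following.

**Theorem 1.1.** *Assuming ETH, there is a constant $c>0$ such that no polynomial-time algorithm approximates unweighted MIST within factor $c\log n/\log\log n$.*

This bound is optimal up to the value of $c$.

**Theorem 1.2.** *For every integer $b\ge2$, unweighted MIST has a deterministic $16(1+\log_b(n+1))$-approximation algorithm whose running time is $2^{O(b^3)}$ times a polynomial in the input size. In particular, it has a polynomial-time $O(\log n/\log\log n)$-approximation.*

A path in a rooted tree is *descending* if it joins a vertex to one of its descendants. With profits, such paths are already almost as hard as subtrees.

**Theorem 1.3.** *Weighted MIST, restricted to descending paths, is NP-hard to approximate within any constant factor. For every $\epsilon>0$, it has no polynomial-time $(\log n)^{1-\epsilon}$-approximation unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{\mathrm{polylog}\,n})$.*

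Theorems 1.1 and 1.3 hold for trees of maximum degree three, whether conflicts are defined by vertices or by edges.

We now outline the proof of Theorem 1.1. We build $k$ equally large layers of requests, at successive heights of a tree. Each request has a type, and the types encode a probabilistically checkable proof. A correct proof lets us take half of every layer.

Higher requests have shorter intervals, so a solution must commit to the low layers before the types of the high layers are determined. We track the set of types that are visible from a vertex by looking down. Every request in a solution either belongs to a self-consistent collection of types or can be charged to the growth of this set. The set has bounded size, so for an unsatisfiable formula only a constant number of layers' worth of requests can be taken.

A tight bound requires a constant fraction of each layer in the first case, and degree only $k^{O(1)}$ in the tree. We obtain both by letting a request choose among $2^k$ alternative subtrees. These alternatives multiply the instance size only once, rather than once per layer.

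**Organization.** Section 2 collects the tools we use. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, respectively.

## 2 Preliminaries

All trees are rooted, and $\mathsf{OPT}$ denotes the optimal value. The *top* of a request is the highest vertex of its subtree. Two subtrees intersect iff one contains the top of the other. In our reductions, time slots are strings in lexicographic order. The slots with a given prefix then form an interval.

**Observation 2.1.** *Any instance can be transformed in polynomial time into one with the same conflicts, in which the tree has maximum degree three and intersecting subtrees always share an edge. Descending paths remain descending paths.*

*Proof.* Replace each vertex $x$ by a gadget, consisting of an edge $x'x''$ and a binary tree rooted at $x''$ with one leaf for each child $y$ of $x$. Join that leaf to $y'$. Replace each subtree $S$ by the smallest subtree containing all edges $x'x''$ with $x\in S$. It stays inside the gadgets of the vertices of $S$. □

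We may therefore ignore degrees and work with vertex conflicts only.

A *projection game* consists of a bipartite multigraph $(A,B,E)$, label sets $\Sigma_A,\Sigma_B$, and maps $\pi_e:\Sigma_A\to\Sigma_B$ for $e\in E$. A labeling $\lambda$ satisfies $e=(a,b)$ iff $\pi_e(\lambda(a))=\lambda(b)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Theorem 2.1 (Moshkovitz and Raz [10]).** *There is a constant $c_0\ge1$ with the following property. Let $0<\delta\le1/2$, possibly depending on $N$. A 3SAT formula with $N$ clauses can be converted, in time $\mathrm{poly}(N,2^{\delta^{-c_0}})$, into a projection game with at most $(N/\delta)^{c_0}$ edges and labels of at most $\delta^{-c_0}$ bits. The game has value $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

**Theorem 2.2 (Dinur and Steurer [5]).** *If a projection game has value at most $\delta$, then its $t$-fold parallel repetition has value at most $(4\delta)^{t/4}$.*

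Taking $\delta=k^{-1/(2c_0)}$ and $t=\lceil32c_0\rceil$ gives labels of at most $t\sqrt k$ bits and value at most $4^{t/4}k^{-4}$. This yields the form we need.

**Corollary 2.1.** *For every $k$ above an absolute constant, a 3SAT formula with $N$ clauses can be converted, in time $\mathrm{poly}(N,2^k)$, into a projection game with $(Nk)^{O(1)}$ edges and labels of at most $k$ bits. The value is $1$ if the formula is satisfiable, and at most $k^{-3}$ otherwise.*

The *value* of a list of conjunctions of literals is the largest fraction of them that one assignment satisfies.

**Theorem 2.3 (Håstad [6]; Samorodnitsky and Trevisan [12]).** *For every $\epsilon>0$ there are constants $q_0$ and $0<\kappa<1$ such that, given a list of conjunctions of at most $q_0$ literals each, it is NP-hard to distinguish value at least $\kappa$ from value at most $\kappa^{1/\epsilon}$.*

To obtain this form, use the verifier of [12]. For any constant $t$, it makes $t^2+2t$ queries and has completeness at least $1/2$, soundness at most $2^{1-t^2}$, and at most $2^{2t}$ accepting views per random string. List these views as conjunctions, padding to $2^{2t}$ per string with contradictory ones. Then take $\kappa=2^{-2t-1}$ and $t$ large.

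## 3 The Lower Bound

This section proves Theorem 1.1 by way of an intermediate problem. A *test system* is a finite set $V$ of *types*, together with a non-empty list $\mathcal F_v$ of subsets of $V$ for each $v\in V$. Type $v$ *accepts* a set $U\subseteq V$ iff some $F\in\mathcal F_v$ is disjoint from $U$. A set is *stable* iff all its members accept it. Let $\sigma$ be the maximum of $|U|/|V|$ over stable sets $U$.

We first show that $\sigma$ is hard to estimate, and then embed test systems in MIST.

### 3.1 From Games to Test Systems

**Lemma 3.1.** *For every $k$ above an absolute constant, a 3SAT formula with $N$ clauses can be converted, in time $\mathrm{poly}(N,2^k)$, into a test system with $|V|\le(Nk)^{O(1)}$ and lists of length at most $2^k$. If the formula is satisfiable then $\sigma\ge1/2$, and otherwise $\sigma\le1/k$.*

*Proof.* Take the game of Corollary 2.1. We encode the labels of $\Sigma_B$ with a small-bias code, as in [2]. View them as distinct binary polynomials of degree less than $k$. Let $q$ be a power of two with $2k^2\le q<4k^2$, and let $H=\mathbb F_q^2$. For $h=(x,y)\in H$ and a label $\ell$, put $h(\ell)=(-1)^{\langle\ell(x),y\rangle}$, where $\mathbb F_q$ is viewed as a binary vector space. For $\ell\ne\ell'$,
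$$\mathbf E_h[h(\ell)h(\ell')]=\Pr_x[\ell(x)=\ell'(x)]\le\frac1{2k}.$$
Suppose that all labels of a set $\Lambda$ agree on at least $|H|/k$ coordinates. Then
$$\frac{|\Lambda|^2}k\le\mathbf E_h\Big(\sum_{\ell\in\Lambda}h(\ell)\Big)^2\le|\Lambda|+\frac{|\Lambda|^2}{2k},\qquad\text{so}\qquad|\Lambda|\le2k.\tag{1}$$

Let $V=E\times H\times\{\pm1\}$. For $a\in A$ and $\alpha\in\Sigma_A$, let $F_{a,\alpha}$ contain $(e',h,\beta)$ iff some edge $e$ at $a$ has the same $B$-endpoint as $e'$ and $h(\pi_e(\alpha))\ne\beta$. A type whose edge has $A$-endpoint $a$ receives the list $\{F_{a,\alpha}:\alpha\in\Sigma_A\}$.

Suppose that $\lambda$ satisfies all edges. The triples $(e,h,h(\lambda(b)))$, where $b$ is the $B$-endpoint of $e$, form half of $V$. This set avoids every $F_{a,\lambda(a)}$, so it is stable.

Conversely, let $U$ be stable with $|U|\ge|V|/k$. Call an edge *heavy* if it appears in at least $|H|/k$ triples of $U$. At least a $1/(2k)$ fraction of the edges are heavy. For $b\in B$, let $\Lambda_b$ be the set of labels $\ell$ such that $h(\ell)=\beta$ for all $(e,h,\beta)\in U$ with $e$ incident on $b$.

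If $a\in A$ lies on a heavy edge, stability gives a label $\alpha_a$ with $F_{a,\alpha_a}\cap U=\emptyset$. This means that $\pi_e(\alpha_a)\in\Lambda_b$ for every edge $e=(a,b)$. For a heavy edge $e=(a,b)$, the set $\Lambda_b$ is thus non-empty, so the triples of $U$ containing $e$ have distinct coordinates $h$. By (1), $|\Lambda_b|\le2k$.

Label each such $a$ by $\alpha_a$, and each $b$ on a heavy edge by a random member of $\Lambda_b$. The expected fraction of satisfied edges is at least $1/(4k^2)>k^{-3}$. Hence the formula is satisfiable. □

### 3.2 From Test Systems to Reservations

**Lemma 3.2.** *Given a test system with $m$ types and an integer $k$, let $M=m(3m)^k$. One can construct, in time polynomial in its size, a MIST instance with $O(M)$ vertices and at most $kM\max_v|\mathcal F_v|$ requests, such that*
$$\sigma kM\le\mathsf{OPT}\le(\sigma k+3)M.$$

**Construction.** Identify $V$ with $\mathbb Z_m$, and let $\Gamma=\mathbb Z_m\times\mathbb Z_3$. For $1\le j\le k+1$, the vertices of *height* $j$ are the strings $x=(x_k,\dots,x_j)$ over $\Gamma$. The root is the empty string, and a child extends its parent by one symbol. The time slots are the strings $z=(z_1,\dots,z_k)\in\Gamma^k$.

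At time $z$, a vertex $x$ of height $j\le k$ *has type* $v$ if $x_j+z_j=(v,0)$. If the second coordinate of $x_j+z_j$ is non-zero, then $x$ is *neutral*.

Consider a vertex $x$ of height $j\le k$ and a prefix $(z_1,\dots,z_j)$ that gives $x$ some type $v$. There are exactly $M$ such pairs for each $j$, equally divided among the types. For each such pair and each $F\in\mathcal F_v$, create a request as follows.

- Its interval consists of the slots with this prefix.
- Its subtree consists of $x$ and all descendants reachable from $x$ by stepping only onto vertices that are neutral or have a type in $F$.

The prefix determines the status of all descendants of $x$, so this is well defined.

**Completeness.** Let $U$ be a largest stable set. For each pair with type $v\in U$, choose one request whose set $F$ avoids $U$. This gives $\sigma kM$ requests. At any time, the chosen requests have distinct tops, all with types in $U$. No other vertex of a chosen subtree has a type in $U$. So there are no conflicts.

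**Soundness.** Fix an independent set $\mathcal O$, and let $n_j$ count its requests whose top has height $j$. A vertex is *taken* at time $z$ if it is the top of a request of $\mathcal O$ whose interval contains $z$.

Let $U(y,z)$ be the set of types of the taken proper descendants $x$ of $y$ such that all vertices strictly between $y$ and $x$ are neutral. We use two properties.

C1. If $y$ has height $j$, then $U(y,z)$ depends only on $y$ and $z_1,\dots,z_{j-1}$.

C2. If $y$ is taken and has type $v$, then $v$ accepts $U(y,z)$. Otherwise, the subtree of its request would contain another taken vertex.

Let $\mu_j$ be the average of $|U(y,z)|/m$ over all slots $z$ and vertices $y$ of height $j$. Since $\mu_1=0$ and $\mu_{k+1}\le1$, summing the next claim over $j$ proves Lemma 3.2.

**Claim 3.1.** *For $1\le j\le k$, we have $n_j/M\le\sigma+3(\mu_{j+1}-\mu_j)$.*

*Proof.* Fix a vertex $y$ of height $j+1$ and the symbols $z_1,\dots,z_{j-1}$. By C1, the sets $U_x=U(x,z)$ of its $3m$ children $x$ are now fixed. Let $W$ be their union and $u$ their average size.

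Choose $z_j$ uniformly at random. Each child gets each type with probability $1/(3m)$, and no two children get the same type. We divide the taken children $x$ into three classes.

1. *The type of $x$ lies in $U_x$.* By C2 it accepts $U_x$. The members of $U_x$ that accept $U_x$ form a stable set, so there are at most $\sigma m$ of them. The expected size of this class is at most $\sigma m$.
2. *The type lies in $W\setminus U_x$.* The expected size of this class is at most $|W|-u$.
3. *The type lies outside $W$.* Let $X$ be the size of this class.

Let $W'\subseteq W$ be the union of $U_x$ over the neutral children. The set $U(y,z)$ contains $W'$ and the types of the third class. Therefore $|U(y,z)|\ge|W'|+X$.

The second coordinate of $x_j$ splits the children into three equal groups, and a uniformly random pair of these groups is neutral. For $v\in W$, let $f_v$ be the fraction of children with $v\in U_x$. If these children meet two groups, then $v\in W'$ always. Otherwise $f_v\le1/3$ and $\Pr[v\in W']=2/3$. In both cases,
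$$\Pr[v\in W']-f_v\ge(1-f_v)/3.$$
Summing over $v\in W$ gives $|W|-u\le3(\mathbf E|W'|-u)$. The expected number of taken children is thus at most
$$\sigma m+3(\mathbf E|W'|-u)+\mathbf EX\le\sigma m+3\big(\mathbf E|U(y,z)|-u\big).$$
There are $(3m)^k=M/m$ choices of $y$ and $(z_1,\dots,z_j)$, so the average number of taken children is $mn_j/M$. Averaging the last inequality proves the claim. □

**Proof of Theorem 1.1.** Combining the two lemmas gives an instance of size $(Nk)^{O(k)}$. Its optimum is at least $kM/2$ if the formula is satisfiable, and at most $4M$ otherwise. Any approximation factor below $k/8$ distinguishes the two cases.

Take $k=\lceil\sqrt N\rceil$. Then $\log n\le Ck\log k$ for an absolute constant $C\ge1$, and so $\log n/\log\log n\le Ck$ for large $N$. For $c<1/(8C)$, an algorithm as in the theorem would decide 3SAT in time $2^{O(\sqrt N\log N)}$, contradicting ETH. □

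## 4 The Algorithm

In this section we prove Theorem 1.2. Call a vertex set *closed* if it contains the least common ancestor of any two of its members.

**Lemma 4.1.** *Suppose that every subtree meets a given closed set $Z$ of $d$ vertices. Then a $16$-approximation can be found in time $2^{O(d^3)}$ times a polynomial.*

We first derive the theorem. Contract into its parent every non-root vertex that is not a top. This preserves conflicts and leaves at most $n+1$ vertices.

A tree on $m$ vertices has at most $b$ vertices whose removal leaves components of size at most $m/b$. Adding least common ancestors gives a closed set $Z$ of size at most $2b$. The requests meeting $Z$ form the first level, and we recurse on the components of $T-Z$.

There are at most $1+\log_b(n+1)$ levels, and distinct subproblems of one level use disjoint vertex sets. Apply Lemma 4.1 to each subproblem and output the best level. This gives the stated factor. Taking $b=\Theta((\log n)^{1/3})$ makes the running time polynomial.

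It remains to prove the lemma, which we do in two steps.

**Step 1: Splitting Time into Blocks.** The greedy algorithm for intervals finds $\nu$ pairwise disjoint request intervals, and points $p_1<\dots<p_\nu$ that meet all request intervals. Thus $\mathsf{OPT}\ge\nu$. The *run* of a request is the set of these points in its interval.

Each point lies in at most $d$ intervals of an optimal solution. Hence at most $\nu/2$ of its requests have runs longer than $2d$. Discard all requests with such runs, losing a factor of at most $2$.

Partition the points into blocks of $4d$ consecutive points, with offset $0$ or $2d$; the outermost blocks may be shorter. Every remaining run lies within a block for at least one offset. Keep only the requests whose run lies within a block.

Next choose a coloring $\chi:\mathbb Z_{4d}\to\{0,1\}$. Keep a request with run $p_i,\dots,p_j$ only if $\chi(i-1)=0$ and $\chi(j)=1$. These two residues are distinct, so a random coloring keeps the request with probability $1/4$. We try all offsets and colorings, and one choice retains a solution of size at least $\mathsf{OPT}/16$.

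Two intervals with disjoint runs can intersect only if one run ends at some $p_j$ and the other starts at $p_{j+1}$. The coloring excludes this. So two retained intervals intersect iff their runs do, and the blocks can be solved separately.

**Step 2: Solving a Block Exactly.** The *signature* of a request $R$ consists of its run and the set $S_R\cap Z$. An independent set in a block has at most $4d^2$ requests, all with distinct signatures. There are at most $2^d(4d)^2$ signatures. So we can guess those of an optimal solution with $2^{O(d^3)}$ trials.

Since $Z$ is closed, $S_R\cap Z$ has a member that is an ancestor of all its members. Call it the *anchor* of $R$.

**Claim 4.1.** *If $S_R\cap S_{R'}\cap Z=\emptyset$ and the top $x$ of $R$ lies in $S_{R'}$, then the anchor of $R'$ is a proper ancestor of $x$.*

*Proof.* Let $a,a'$ be the anchors of $R,R'$, and let $w\in Z$ be their least common ancestor. If $a'$ is $x$ or a descendant of $x$, then $w$ lies in both subtrees, a contradiction. Otherwise, $w$ is a proper ancestor of $x$ and lies on the path from $x$ to $a'$. Then $w\in S_{R'}\cap Z$, which forces $w=a'$. □

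Process the guessed signatures by non-increasing anchor depth. For each one, consider its requests that do not conflict with earlier choices, and choose one with the deepest top. Abandon the guess if there is none.

We show by induction that, for the correct guess, the optimal request $O'$ with the current signature is always available. Each chosen top is then at least as deep as its optimal counterpart.

Suppose that $O'$ conflicts with an earlier choice $R$, whose optimal counterpart is $O$. The runs of $O$ and $O'$ intersect, so $S_O\cap S_{O'}=\emptyset$. Hence $S_R\cap S_{O'}\cap Z=\emptyset$.

By Claim 4.1 and the processing order, the top of $O'$ cannot lie in $S_R$. So the top $x$ of $R$ lies in $S_{O'}$. By induction, $x$ lies on the path from the top of $O$ to the common anchor of $O$ and $R$. Thus $x\in S_O\cap S_{O'}$, a contradiction. This proves Lemma 4.1 and Theorem 1.2. □

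## 5 An Extension to Paths

In this section we prove Theorem 1.3. A path can inspect only one type in each lower layer, so the argument of Section 3 no longer applies. Instead, we let each path inspect a random conflicting type in every layer, and show that the resulting chances of being blocked add up.

### 5.1 The Types

Fix $\epsilon>0$ and a sufficiently large integer $k$. Hidden constants may depend on $\epsilon$. Put $L=\lceil\ln k\rceil$ and $s=k^{10}$.

Start from a list of size $N$ as in Theorem 2.3. Form all conjunctions of $t$-tuples of its members, where $t$ is the least integer with $\kappa^{t/\epsilon}\le1/k$. This raises the value to the power $t$. Repeat the resulting list, if necessary, until it has at least $s$ members.

We obtain a list $V$ of $m=N^{O(\log k)}$ conjunctions, each with at most $q=O(\log k)$ literals. Its value is at least $\kappa k^{-\epsilon}$ in the *yes case*, and at most $1/k$ in the *no case*.

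For a variable $u$, let $d_u$ be the number of conjunctions in which it occurs, rounded up to a power of two. Define
$$K(v,w)=\sum_u\frac1{qd_u},$$
where the sum is over the variables that occur positively in one of $v,w$ and negatively in the other. The matrix $K$ is symmetric and has row sums at most $1$. Moreover, $K(v,w)=0$ whenever one assignment satisfies both $v$ and $w$.

**Claim 5.1.** *In the no case, let $a_1,\dots,a_k:V\to[0,1]$ be arbitrary. Put $f_j(v)=a_j(v)$ if $\sum_{i<j}(Ka_i)(v)\le L+1$, and $f_j(v)=0$ otherwise. Then $\sum_{j,v}f_j(v)\le16(L+2)q^2m$.*

*Proof.* Let $F=\sum_jf_j$ and $W=\sum_vF(v)$. We may assume that $W\ge2m$. By symmetry of $K$,
$$\langle F,KF\rangle\le2\sum_j\Big\langle f_j,\sum_{i\le j}Kf_i\Big\rangle\le2(L+2)W.$$
Let $F_u^+$ and $F_u^-$ be the total $F$-weights of the conjunctions containing $u$ and $\neg u$, and let $\mu_u$ be their minimum. Assign each variable so that its lighter literal is false. The violated conjunctions weigh at most $\sum_u\mu_u$. At most $m/k$ conjunctions are satisfied, and each weighs at most $k$. Thus $\sum_u\mu_u\ge W-m\ge W/2$.

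Since $\sum_ud_u\le2qm$, the Cauchy–Schwarz inequality gives
$$\langle F,KF\rangle\ge\sum_u\frac{\mu_u^2}{qd_u}\ge\frac{W^2}{8q^2m}.$$
Comparing the two bounds proves the claim. □

Choose a prime $p$ with $m<p\le2m$, and identify $V$ with a subset of $\mathbb F_p$. The elements of $\mathbb F_p$ are the types, and those outside $V$ are *idle*.

For $v\in V$, complete $K(v,\cdot)$ to a probability distribution by assigning the missing mass to an idle type. All probabilities are multiples of $1/\Delta$, where $\Delta=q\max_ud_u$. So there is a map $\mathrm{next}_v:[\Delta]\to\mathbb F_p$ that sends the uniform distribution to this one.

### 5.2 The Construction

The tree is built from *routers*, with a router of height $k$ as its root. A router of height $0$ is a leaf. From a router of height $j\ge1$ hang $p^2$ *spines*, indexed by $(x,y)\in\mathbb F_p^2$. A spine is a descending path with $s$ vertices, at positions $1,\dots,s$. Each of these vertices has an additional child, which is a router of height $j-1$. We call these $p^2s$ children the *subrouters*.

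For finite sets $X,Y$, there is a pairwise independent family of $|Y|^{1+\lceil\log_2|X|\rceil}$ maps from $X$ to $Y$ with uniform values. Indeed, view $X$ as a set of bit strings and $Y$ as a cyclic group, and take all maps $x\mapsto r_0+\sum_ix_ir_i$.

A time slot is a string $z=(z_1,\dots,z_k)$, where $z_j$ consists of the following three symbols, in order.

- A pair $\tau_j=(\tau',\tau'')\in\mathbb F_p^2$. It gives type $y+\tau'x+\tau''$ to spine $(x,y)$ of every router of height $j$.
- A map $\rho_j:[s]\to[s]$ from such a family. It assigns a *seed* to every position.
- A map $\varphi_j:[s]\to[\Delta]\times\mathbb F_p\times[s]$ from such a family.

Let $v\in V$, let $\omega$ be a seed, and let $R$ be a router of height $j$. The *$(v,\omega)$-route* from $R$ is the following descending path. If $j=0$, it stops at $R$. Otherwise, let $\varphi_j(\omega)=(r,x,i)$. The route enters the unique spine with first index $x$ and type $\mathrm{next}_v(r)$, and descends to position $i$. It then follows the $(v,\omega)$-route from the subrouter there. The route depends only on $z_1,\dots,z_j$.

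We create a request of height $j$ for each prefix $(z_1,\dots,z_{j-1},\tau_j,\rho_j)$, each spine of a height-$j$ router whose type $v$ is not idle, and each position $i$.

- Its interval consists of the slots with this prefix.
- Its path starts at position $i$ of the spine, steps to the subrouter, and follows the $(v,\rho_j(i))$-route.
- Its profit is the number of its slots times the number of leaves below that subrouter.

Let $M$ be the total number of slots times the total number of leaves. For an independent set $\mathcal O$, let $P_jM$ be its profit at height $j$. Then $P_j$ is the probability that, at a random time, the parent of a random router of height $j-1$ is the top of a current request of $\mathcal O$. The instance has size $N^{O(k\log^2k)}$.

In the yes case, take all requests whose types are satisfied by an optimal assignment. Their routes enter only spines of unsatisfied or idle types, and so contain no top of a simultaneous chosen request. This set is independent, and its profit is at least $\kappa k^{1-\epsilon}M/2$.

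### 5.3 Soundness

**Lemma 5.1.** *In the no case, $\mathsf{OPT}=O(M\log^3k)$.*

Fix an independent set $\mathcal O$. All the following quantities depend on the time $z$, which we omit from the notation.

A subrouter $R'$ at position $i$ is *blocked* if some position $i'\le i$ of its spine is the top of a current request of $\mathcal O$. Let $h(R')$ indicate this event. For $R'$ of height $j-1$, it depends only on $z_1,\dots,z_{j-1},\tau_j,\rho_j$.

A route is *free* if none of its routers after the first is blocked. The route of every request of $\mathcal O$ is free. Let $G(R,v)$ be the fraction of seeds $\omega$ for which the $(v,\omega)$-route from $R$ is free.

For a router $R$ of positive height, let $a_R(w)$ be the average of $h$ over its subrouters on spines of type $w$. This is zero for idle $w$. Put $b_R(v)=(Ka_R)(v)$, and let $\tilde b_R(v)$ be its value rounded down to a multiple of $1/k$.

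For each leaf below a router $R$, add up $\tilde b(v)$ over the non-leaf routers on the path from $R$ to that leaf, including $R$. Let $\gamma(R,v,\lambda)$ be the fraction of leaves for which this sum is at most $\lambda$. Finally, let $\Lambda=\{0,1/k,\dots,L\}$ and
$$\mathrm{err}(R,v)=\max_{\lambda\in\Lambda}\big(G(R,v)-\gamma(R,v,\lambda)-e^{-\lambda}\big)^+.$$
For $R$ of height $j$, the quantities $G$, $\gamma$ and $\mathrm{err}$ depend only on $z_1,\dots,z_j$.

**Claim 5.2.** *For every $v\in V$, the average of $\mathrm{err}(R,v)$ over all times and all routers of height $j$ is at most $j/k^2$.*

*Proof.* We use induction on $j$ and suppress $v$. For $j=0$ the error is zero. Fix $R$ of height $j\ge1$ and $z_1,\dots,z_{j-1}$. Every subrouter $R'$ satisfies
$$G(R')\le\gamma(R',\lambda')+e^{-\lambda'}+\mathrm{err}(R')\tag{2}$$
for every multiple $\lambda'\le L$ of $1/k$. For negative $\lambda'$ this holds because $e^{-\lambda'}>1$.

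Let $\nu$ be the distribution of the subrouter visited by a route of type $v$ when $\varphi_j(\omega)$ is uniform. It depends only on $\tau_j$, and $\mathbf E_\nu h=b_R$.

Given $\tau_j$ and $\rho_j$, the events that different seeds have free routes from $R$ are pairwise independent. Their average probability is $\mathbf E_\nu[(1-h)G]$. So $G(R)$ differs from this value by an amount $\xi_0$ with $\mathbf E\xi_0\le1/\sqrt s$.

For a fixed type $w$, the spines of type $w$ are $(x,w-\tau'x-\tau'')$ for $x\in\mathbb F_p$. Their second indices are uniform and pairwise independent. Consequently, for any fixed function $f$ from the subrouters to $[0,1]$, the random variable $\mathbf E_\nu f$ has expectation equal to the average of $f$. Its expected deviation from that average is at most $1/\sqrt p$.

Let $\xi_1$ be the sum of these deviations over the functions $\gamma(\cdot,\lambda')$ with $\lambda'\in\Lambda$. Then $\mathbf E\xi_1\le(kL+1)/\sqrt p$.

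For $\lambda\in\Lambda$, apply (2) with $\lambda'=\lambda-\tilde b_R$. The average of $\gamma(\cdot,\lambda')$ over the subrouters is $\gamma(R,\lambda)$, and this function vanishes if $\lambda'<0$. Hence
$$G(R)\le\gamma(R,\lambda)+(1-b_R)e^{\tilde b_R}e^{-\lambda}+\mathbf E_\nu\,\mathrm{err}+\xi_0+\xi_1.$$
Since $(1-b_R)e^{\tilde b_R}\le1$, we get $\mathrm{err}(R)\le\mathbf E_\nu\,\mathrm{err}+\xi_0+\xi_1$. Taking expectations, the average error grows by at most $(kL+2)/k^5\le1/k^2$ from height $j-1$ to height $j$. □

*Proof of Lemma 5.1.* Fix a spine of a height-$j$ router. Fix also $z_1,\dots,z_{j-1},\tau_j$, giving the spine a type $v\in V$. Let $R'_i$ be its subrouter at position $i$, and let $X_i$ indicate that the $(v,\rho_j(i))$-route from $R'_i$ is free. The $X_i$ are pairwise independent, with means $G(R'_i,v)$.

The number of current requests of $\mathcal O$ with tops on this spine is at most $\sum_ih(R'_i)X_i$, and the blocked positions form a suffix. Split the positions into $2k$ equal consecutive groups. On any suffix, the sum of $X_i-G(R'_i,v)$ is at most $s/(2k)$ plus the absolute values of its sums on the groups. The expectation of this bound is at most $s/(2k)+2k\sqrt s\le s/k$.

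Now take a random time and a random router $R'$ of height $j-1$. Let $R$ be the router above it, and $v$ the type of its spine. Terms with idle $v$ are taken to be zero. Put $g(R',v)=\gamma(R',v,L)+1/k$.

The type $v$ is uniform and independent of $R'$ and $z_1,\dots,z_{j-1}$. The estimate above and Claim 5.2 therefore give
$$P_j\le\mathbf E[h(R')G(R',v)]+\frac1k\le\mathbf E[h(R')g(R',v)]+\frac2k.\tag{3}$$

Let $\bar g(R,v)$ be the average of $g(\cdot,v)$ over all subrouters of $R$. For $h\in\{0,1\}$ and positive $g,\bar g$, we have
$$hg\le\big(g\ln(g/\bar g)-g+\bar g\big)+2h\bar g.\tag{4}$$
For $h=0$ this follows from $r\ln r-r+1\ge0$. For $h=1$ it follows from $r\ln r-2r+3\ge3-e>0$.

Put $\psi(g)=g\ln(kg)$, which is non-negative and increasing for $g\ge1/k$. By the same independence, the first term of (4) has expectation
$$\frac1p\sum_{v\in V}\Big(\mathbf E\,\psi(g(R',v))-\mathbf E\,\psi(\bar g(R,v))\Big).$$
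Since $g(R,v)\le\bar g(R,v)$, these expressions are bounded by a telescoping sum over $j$. Their total is at most $\psi(1+1/k)\le2\ln(k+1)$.

The second term of (4) has expectation $\frac2p\sum_{v\in V}\mathbf E[a_R(v)\bar g(R,v)]$. Let $R_1,\dots,R_k$ be the routers above a random leaf. By the definition of $\bar g$, the sum of these expectations over $j$ is at most
$$2+\frac2p\,\mathbf E\sum_{j,v}a_{R_j}(v)\,\mathbf 1\Big[\sum_{i<j}\tilde b_{R_i}(v)\le L\Big].$$
The condition in brackets implies $\sum_{i<j}(Ka_{R_i})(v)\le L+1$. By Claim 5.1, the expression is at most $2+32(L+2)q^2$. Summing (3) over $j$ now gives $\sum_jP_j=O(\log^3k)$. □

**Proof of Theorem 1.3.** The two cases are separated by a factor $\Omega(k^{1-\epsilon}/\log^3k)$. For constant $k$ the reduction takes polynomial time, which gives NP-hardness for every constant factor.

For $k=\lceil\log N\rceil^{\lceil1/\epsilon\rceil}$, the reduction takes quasi-polynomial time. For large $N$ we then have $\log n\le k^{1+2\epsilon}$, while the gap exceeds $k^{1-2\epsilon}\ge(\log n)^{1-4\epsilon}$, provided $\epsilon<1/4$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. □

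## 6 Conclusion

Under ETH, unweighted MIST has approximation threshold $\Theta(\log n/\log\log n)$, so the guarantees known for rectangles do not extend from lines to trees.

Two gaps remain. Our lower bound for paths uses profits, and we do not know whether it holds without them, or whether it can be sharpened to $\Omega(\log n/\log\log n)$. Our algorithm assumes unit profits, so for weighted MIST the threshold lies between $\Omega(\log n/\log\log n)$, under ETH, and $O(\log n)$.
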